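# Online Task Assignment in Large Machine Pools Is Sensitive to Controllable Processing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online task assignment with controllable processing time, a model of Wu, Bao and Ge, when the machines form pools of at least $k$ identical copies. Without rejection budgets, large pools allow a competitive ratio close to 1. We show that level-dependent rejection penalties can prevent this. For every $k$ and $\epsilon>0$, there is an instance with $k$ identical machines and $O_\epsilon(k)$ processing levels on which no online algorithm beats $2/3+\epsilon$. The optimal worst-case ratio tends to 1 as $k\to\infty$ if and only if the number of levels is $k^{o(1)}$. For any number of levels, we give an algorithm whose guarantee tends to $(\sqrt5-1)/2\approx0.618$. This constant is optimal against the configuration LP when penalties need not increase with the level. Running time is not restricted in any of these results.

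## 1 Introduction

This paper asks how far the guarantees for online task assignment with controllable processing time [1] can be improved when machines have many identical copies. Tasks arrive from known distributions, and each is offered to a reusable machine at one of $L$ processing levels. A machine may reject an offer, paying a level-dependent penalty from its budget.

Wu, Bao and Ge [1] state a competitive ratio of $\Delta/(3\Delta-1)$ for budgets up to $\Delta$. They call their algorithm insensitive to controllable processing time, because this ratio does not involve $L$. They also show that no algorithm beats $1/2$.

Their hard instance has one machine, whereas an edge computing site or a taxi fleet has many interchangeable ones. For reusable resources without budgets, $k$ copies raise the ratio to $1-O(\sqrt{\log k/k})$ [5]. One might expect the same with budgets. We show that the answer depends on the number of levels. Let every pool have at least $k$ machines, and put $\lambda=(\sqrt5-1)/2$.

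**A. Hardness for every pool size (Theorem 1).** With $O_\epsilon(k)$ levels, no online algorithm guarantees more than $2/3+\epsilon$ of the offline optimal value, even if all machines are identical.

**B. A threshold on the number of levels (Theorem 2).** The optimal competitive ratio tends to 1 as $k\to\infty$ exactly when $L=k^{o(1)}$.

**C. A tight constant against the LP (Theorem 3).** For arbitrary $L$, an online algorithm earns a $\lambda-O(k^{-1/6}\sqrt{\log k})$ fraction of the configuration LP, and hence of the offline optimal value. No algorithm guarantees more than $\lambda$ against this LP.

The hard instances for A and B have penalties that increase with the level. The one for C does not. The formal model of [1] allows this, although its informal description assumes increasing penalties. Horizons and budgets grow with $k$ in all three instances, and our guarantees are uniform in both.

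The hardness comes from a simple effect: identical machines stop being interchangeable once they have paid different penalties. The offline algorithm can leave a machine with just enough budget for tasks that are about to arrive. An online algorithm that prepares a machine for tasks that do not come cannot use it fully later.

## 2 Related Work

The first related line of work is *online assignment with reusable machines*. Dickerson et al. [3] introduced the setting with known time-varying distributions. Sumita et al. [2] added rejection budgets with unit penalties, and [1] added levels. These algorithms route each task at random according to an LP solution, as in Alaei et al. [4], and ours does too. We use no lemma of [1] or [2].

The second line concerns *large capacities*. Besides the guarantee of Feng et al. [5], tight ratios against the LP are known for $k$ non-reusable units [6]. Gurushankar [7] proves asymptotic optimality for replicated reusable servers without budgets, under a non-degeneracy condition. In stochastic bin packing with a known horizon, the regret is sublinear however many item sizes there are [8]. We know of no earlier hardness bound for the model of [1] that stays below 1 as the pools grow.

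Several of our ingredients are borrowed. Using many groups, so that the offline algorithm finds one that arrives in full, is an idea of Babaioff et al. [9]. Items of complementary sizes are familiar from bin packing [10]. Our algorithm combines a standard safety stock with a randomized counter in the spirit of Morris [11]. Tracking a few large items exactly is standard in approximation schemes for knapsack.

## 3 Model

We use the model of [1]. At each step $t\in[T]$ at most one task arrives. It has type $v$ with known probability $p_{v,t}$, independently across steps. The algorithm immediately discards it or *offers* it to one compatible available machine $u$ at a level $l\in[L]$.

With probability $q_{u,v}$ the machine accepts, earns $r_{u,v,l}\ge0$, and is busy until step $t+d_l$. The delay $d_l\ge1$ is drawn independently from a known distribution. Otherwise the machine rejects, and its budget, initially $\Delta_u$, falls by $\theta_l$. Rewards and expected delays increase with $l$. Penalties and initial budgets are positive integers; an infinite budget can be replaced by $1+T\max_l\theta_l$.

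A machine is *available* if it is idle and its remaining budget is positive. In particular, its last penalty may exceed its remaining budget.

A *pool* is a set of machines with the same compatible tasks, acceptance probabilities, rewards and initial budget. The machines are partitioned into pools, and pool $P$ has $k_P$ machines.

### 3.1 Solution Overview

We first bound the offline optimal value by an LP that chooses a random plan for each pool. We then convert each plan into a *reference flow*, which keeps some budget unspent. This slack lets the online algorithm sort machines into a small number of interchangeable classes.

### 3.2 Offline Optimal Value and Competitive Ratio

As in [1], the offline algorithm knows the task sequence but does not foresee acceptances or delays. Let OPT be its optimal expected reward, and let ON be the optimal expected reward of an online algorithm.

Let $\rho(k,L)$ be the infimum of $\mathrm{ON}/\mathrm{OPT}$ over instances with at most $L$ levels in which every pool has at least $k$ machines.

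### 3.3 Linear Programming

A *plan* is a randomized policy for one machine that is free to choose any compatible task type at every step, regardless of arrivals. It obeys all other rules of the model. Write $\mathrm{val}(\pi)$ for the expected reward of a plan $\pi$. The *configuration LP* is

$$
\mathrm{LP}=\max\sum_P k_P\,\mathrm{val}(\pi_P)\quad\text{s.t.}\quad\sum_P k_P\Pr\{\pi_P\text{ offers }v\text{ at }t\}\le p_{v,t}\quad(\forall v,t).\tag{1}
$$

Its variables are the probabilities of the deterministic plans.

**Lemma 1 (LP Upper Bound).** $\mathrm{LP}\ge\mathrm{OPT}$.

All proofs appear in the Appendix.

### 3.4 Pooled Machine and Level Assignment (PMLA) Algorithm

Fix an optimal solution of (1). Consider a pool with $\kappa\ge2$ machines, budget $\Delta$ and plan $\pi$.

**Accounts.** An *account* is a pair of integers $(D,w)$, with *allowance* $D\in[\Delta]$ and *load* $w\ge0$. An *action* $a=(v,l,D')$, where $0\le D'\le D$, offers $v$ at level $l$. Acceptance leaves the account unchanged. Rejection retires the machine if $D'=0$, and otherwise changes the account to

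$$
(D',\,w+\omega),\qquad \omega=\max\{0,\ \theta_l-D+D'\}.\tag{2}
$$

This lowers $D-w$ by at least $\theta_l$, so $D-w$ remains a lower bound on the remaining budget. We write $q_a$, $r_a$ and $d_a$ for the acceptance probability, reward and delay of $a$.

**Reference flows.** A *reference flow* with mass $M\ge1$ and slack $\eta\in(0,1)$ consists of numbers $x_t(s,a)\ge0$, the mass with account $s$ that takes action $a$ at step $t$. Its idle mass is

$$
\begin{aligned}
n_t(s)={}&M\,\mathbf 1[s=(\Delta,0)]+\sum_{t'<t}\ \sum_{(s',a)\to s}x_{t'}(s',a)(1-q_a)\\
&-\sum_{t'<t}\sum_a x_{t'}(s,a)\big(1-q_a+q_a\Pr\{d_a>t-t'\}\big),
\end{aligned}
$$

where $(s',a)\to s$ means that a rejection of $a$ changes $s'$ to $s$. We require:

- **(F1)** $n_t(s)\ge0$ for all $t$ and $s$.
- **(F2)** The total mass offering $v$ at $t$ is at most $\Pr\{\pi\text{ offers }v\text{ at }t\}$.
- **(F3)** $x_t((D,w),a)>0$ only if $w\le(1-\eta)D$.

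The value of the flow is $\mathrm{val}(x)=\sum x_t(s,a)q_ar_a$. Lemmas 5 and 6 provide the flows that we use.

**Tags.** Let $D_1<\dots<D_g=\Delta$ be the allowances occurring in the flow. Put

$$
D_0=0,\qquad N=\lceil64\eta^{-2}\ln\kappa\rceil,\qquad B=\lceil5\sqrt{\kappa\ln\kappa}\rceil .
$$

The *clock* $X(w)$, $w\ge0$, is the continuous-time Markov chain on $\{0,\dots,gN\}$ with $X(0)=0$ that moves from $i$ to $i+1$ at rate

$$
\frac{N}{(1-\eta/2)(D_j-D_{j-1})}\qquad\text{when }(j-1)N\le i<jN .
$$

A *tag* is a pair $[D_j,i]$, and it is *live* if $i<jN$. There are $S\le g^2N$ live tags.

**Algorithm 1 (PMLA).**

1. In each pool, give every live tag to $B$ machines, and give $[\Delta,0]$ to the other machines. Set $\nu=(\kappa-SB)/M$. If $SB\ge\kappa$, leave the pool unused.
2. When $v$ arrives at $t$, draw at most one *request*. It consists of a pool, an account $s=(D,w)$ and an action $a=(v,l,D')$, chosen with probability $\nu x_t(s,a)/p_{v,t}$. Draw $i$ from the law of $X(w)$.
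3. If $[D,i]$ is live and an available machine of the pool has this tag, make the offer to that machine.
4. If it rejects, run the clock from state $i$ for the time $\omega$ given by (2), reaching $i'$. Give the machine the tag $[D',i']$ if this tag is live. Otherwise retire it.

The probabilities in Line 2 sum to at most 1, by (1), (F2) and $\nu\le\kappa$.

## 4 Competitive Ratio Analysis

We begin with three hard instances (Theorem 1 and Lemmas 2 and 3). We then show that PMLA follows a reference flow closely (Lemma 4). The analysis ends in two branches, one for few levels (Lemma 5 and Theorem 2) and one for arbitrarily many (Lemma 6 and Theorem 3).

### 4.1 Hardness Analysis

In the first instance, a large penalty leaves enough budget for a burst of small tasks in the same stage, but not for any later burst.

**Theorem 1 (Hardness for Every Pool Size).** For every $\epsilon>0$ there is a constant $C$ such that, for every $k$, some instance with $k$ identical machines and at most $Ck$ levels has $\mathrm{ON}\le(2/3+\epsilon)\,\mathrm{OPT}$. Its penalties increase with the level.

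Far fewer levels suffice for a smaller constant loss. We write the stage number with $m$ digits and let each penalty encode one digit.

**Lemma 2 (Hardness with Polynomially Many Levels).** For every integer $m\ge1$ there is $\gamma_m>0$ such that, for every $k$,

$$
\rho\big(k,\ 2m\lceil(4k)^{1/m}\rceil\big)\le\frac{1-\gamma_m}{1-e^{-k/4}} .
$$

The instance has $k$ identical machines, and its penalties increase with the level.

The third instance also uses the delays, to make it costly to keep a machine ready for a large penalty.

**Lemma 3 (Hardness against the LP).** For every $k$ and $\epsilon>0$, some instance with $k$ identical machines has $\mathrm{ON}\le(\lambda+\epsilon)\,\mathrm{LP}$. Its penalties are not monotone in the level.

### 4.2 Reference Flows

**Lemma 4 (PMLA Follows the Reference Flow).** Suppose a pool of $\kappa$ machines uses a reference flow $x$ with mass $M$, slack $\eta$ and $g$ allowances. Its expected reward under PMLA is at least

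$$
\Big(1-O\big(g^2\eta^{-2}\kappa^{-1/2}\log^{3/2}\kappa\big)\Big)\frac{\kappa\,\mathrm{val}(x)}{M},
$$

where the hidden constant is absolute.

### 4.3 Few Levels Case

With few levels, the allowance can record the largest penalties exactly. Skipping offers at random creates slack for the remaining penalties.

**Lemma 5 (Reference Flow for Few Levels).** Let $0<\epsilon<1/2$ and $h=\lceil(8/\epsilon)\ln(8/\epsilon^2)\rceil$. Each pool has a reference flow with mass 1, slack $\epsilon/3$, at most $(L+1)^h$ allowances, and value at least $(1-2\epsilon)\,\mathrm{val}(\pi)$.

**Theorem 2 (Threshold on the Number of Levels).** For any sequence of positive integers $L_k$, we have $\rho(k,L_k)\to1$ if and only if $\log L_k/\log k\to0$.

Lemma 5 uses $L$ only to count distinct penalties. Thus levels that share one penalty still allow a ratio tending to 1, however many there are.

### 4.4 Arbitrary Levels Case

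With many levels, we create slack by moving one rejection of each plan to a spare machine. A spare can absorb two such rejections, since the second may exceed its budget. The identity $\lambda^2=1-\lambda$ makes $\lambda$ spares per plan enough.

**Lemma 6 (Reference Flow for Arbitrary Levels).** Let $1/\eta\ge2$ be an integer. Each pool of $\kappa$ machines has a reference flow with mass $1+\lambda+2/\kappa$, slack $\eta$, at most two allowances, and value at least $(1-\eta)\,\mathrm{val}(\pi)$.

**Theorem 3 (Tight Ratio against the LP).** Over all instances whose pools have at least $k\ge2$ machines, with any number of levels and arbitrary penalties,

$$
\lambda-O\big(k^{-1/6}\sqrt{\log k}\big)\ \le\ \inf\frac{\mathrm{ON}}{\mathrm{LP}}\ \le\ \lambda .
$$

PMLA attains the lower bound, which therefore also holds against OPT.

## 5 Conclusion

In large pools, the optimal competitive ratio is sensitive to the processing levels through their penalties. It tends to 1 exactly when there are $k^{o(1)}$ levels. With unrestricted levels and penalties, its limit against the configuration LP is $(\sqrt5-1)/2$. Against the offline optimal value, the limit lies between $(\sqrt5-1)/2$ and $2/3$, and we have not determined it.

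## Appendix: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 1

Let $\pi_P$ privately sample a task sequence, run the optimal offline algorithm on it, and follow a uniformly random machine of $P$. It simulates the outcomes of all other machines. These plans satisfy (1), because each arriving task is offered at most once. Their objective value is OPT. ∎

### A.2 Conventions for the Hard Instances

Each task has its *own level*, with a specified penalty and a deterministic delay. Its reward is zero at lower levels and takes a specified value at its own level and above. Levels are ordered by delay, and then by penalty.

This makes rewards and delays weakly increasing. To make rewards strictly increasing, add $l\xi$ to every reward at level $l$. This changes ON by at most $TL\xi$ and does not lower OPT or LP, and $\xi>0$ can be arbitrarily small. To make delays strictly increasing, multiply all arrival times by $L$ and replace $d_l$ by $Ld_l-L+l$. This preserves availability at every arrival.

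Under any online algorithm, the offers to one machine form a randomized online policy for that machine alone. So ON is at most $k$ times the optimal online reward of one machine.

We may assume that this machine never uses a level below the task's own level, or a higher level with the same delay. It can skip the former offer, or make the latter at the task's own level, while simulating the state it would have reached.

### A.3 Proof of Theorem 1

1) **Instance.** Fix an integer $m\ge2$. There are $K=4m^{3m^2+1}k$ stages. All budgets are $\Delta=2m^{2K}$, all acceptance probabilities are $1/m$, and all delays are $T$. Stage $j$ consists of:

- one step in which a *large* task surely arrives, with reward $m$ and penalty $\Delta-m^{2j}$;
- then $m^2$ steps, in each of which a *small* task arrives with probability $m^{-3}$, with reward 2 and penalty $m^{2j-2}$.

There are $2K$ levels.

2) **Online value.** A machine that accepts a small task before its first large offer earns 2 in total.

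Otherwise, suppose its first large offer occurs in stage $j$. That offer earns 1 in expectation, and a rejection leaves a budget of at most $m^{2j}$. Some small task of stage $j$ arrives with probability at most $1/m$, so these tasks add at most $2/m$. Every task of a later stage has penalty at least $m^{2j}$. The machine can therefore receive only one of them, which earns at most 1 in expectation. Hence $\mathrm{ON}\le k(2+2/m)$.

3) **Offline value.** Call a stage *full* if all its small tasks arrive. The number of full stages is binomial with mean $4mk$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-1/m$.

In that event, assign each machine its own full stage. Offer it the large task, and then the small tasks, until it accepts one. The budget $m^{2j}$ left by the large rejection permits all $m^2$ small offers. Therefore

$$
\mathrm{OPT}\ge k\Big(1-\frac1m\Big)\Big(1+2\Big(1-\frac1m\Big)(1-e^{-m})\Big).
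$$

The ratio of the two bounds does not depend on $k$ and tends to $2/3$ as $m\to\infty$. ∎

### A.4 Proof of Lemma 2

1) **Weights.** Put $c=2m$. There are $c$ *kinds* of tasks, and kind $i$ has weight $\beta_i=c2^c+2^{c-i}$. Let $\beta=\sum_i\beta_i$.

A multiset of kinds with total weight $\beta$ contains each kind exactly once. Indeed, more than $c$ items weigh more than $\beta$, and fewer than $c$ weigh less. With exactly $c$ items, we have $c$ powers of two summing to $2^c-1$. They must be distinct, since merging equal powers would otherwise give a binary expansion of $2^c-1$ with fewer than $c$ ones.

2) **Instance.** Put

$$
n=\lceil(4k)^{1/m}\rceil,\quad W=(c+1)n^m,\quad \Delta=\beta W+1,\quad q=\frac1{2c(\beta+\beta_1)} .
$$

All acceptance probabilities are $q$ and all delays are $T$. Kind $i$ has reward $\beta_i/q$.

The stages are the vectors $a\in\{0,\dots,n-1\}^m$ in lexicographic order. Each stage has $c+1$ steps, carrying the kinds $1,2,\dots,c,1$ in that order. Kind $m+1$ arrives with probability $1/2$, and the others arrive surely. For $i\in[m]$, the penalties in stage $a$ are

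$$
\beta_iW-a_in^{m-i}\ \text{ for kind }i,\qquad \beta_{c+1-i}W+a_in^{m-i}\ \text{ for kind }c+1-i .
$$

There are at most $cn$ levels.

3) **Offline value.** The first $c$ penalties of a stage sum to $\Delta-1$. A machine assigned to a stage in which all tasks arrive therefore earns

$$
V=\sum_{i=1}^c(1-q)^{i-1}\beta_i+(1-q)^c\beta_1\ \ge\ \beta+\beta_1-\tfrac12 .
$$

There are at least $4k$ stages, so a Chernoff bound gives $\mathrm{OPT}\ge(1-e^{-k/4})kV$.

4) **Different stages do not fit together.** Take kinds $1,\dots,c$ from stages $a^{(1)}\le\dots\le a^{(c)}$, respectively. Their total penalty is

$$
\beta W+\sum_{i=1}^m\big(a_i^{(c+1-i)}-a_i^{(i)}\big)n^{m-i}.
$$

If the first $i$ differences vanish, then by induction all stages from $a^{(i)}$ to $a^{(c+1-i)}$ share their first $i$ digits.

Suppose $a^{(m)}\ne a^{(m+1)}$. Then some difference is nonzero, and the first such difference, at index $i$, is positive by the lexicographic order. The later terms sum to at least $1-n^{m-i}$. So the total penalty is at least $\Delta$.

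5) **Online value.** Run a policy for one machine as if every offer were rejected, and let $i_1,i_2,\dots$ be the kinds offered. An acceptance ends the machine's work, so the true expected reward is the expectation of

$$
F=\sum_j(1-q)^{j-1}\beta_{i_j}.
$$

The offers before the last have total penalty below $\Delta$. Their total weight is at most $\beta$. Otherwise, their shortest prefix of weight above $\beta$ has at most $c+1$ offers, and its penalty exceeds $(\beta+1)W-(c+1)n^m=\Delta-1$. There are three cases for these offers.

- Their weight is at most $\beta-1$. Then $F\le V-1/2$.
- Their weight is $\beta$, but their order is not $1,\dots,c$. They form a permutation of the kinds, and swapping an adjacent inversion raises $F$ by at least $q(1-q)^c\ge q/2$. So $F\le V-q/2$.
- They are $1,\dots,c$ in order. Then $F\le V$.

By step 4, the last case requires a task of kind $m+1$ to arrive immediately after the $m$-th offer. This has probability at most $1/2$. Hence $\mathrm{ON}\le k(V-q/4)$, and we take $\gamma_m=q/(4V)$. ∎

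### A.5 Proof of Lemma 3

1) **Instance.** Fix a large integer $m$ and put

$$
h=\frac1{km^3},\quad R=\Big\lceil\frac{\sqrt m}{h}\Big\rceil,\quad K=km,\quad d=Km^2,\quad H=4m^2,
$$

$$
C_r=(1-\lambda h)^{r-1},\qquad \delta_{r,j}=H^{rK-j},\qquad \Delta=2H^{RK}.
$$

There are $R$ rounds of $3d$ steps each. Round $r$ has the following tasks, where $j\in[K]$ is the *position*.

| Task | Steps in the round | Arrival probability per step | Acceptance probability | Reward | Penalty | Delay |
|---|---|---|---|---|---|---|
| routine $j$ | $(j-1)m^2+1,\dots,jm^2$ | $1/m$ | $1/m$ | $\lambda hC_r$ | $\delta_{r,j}$ | $d$ |
| large $j$ | $d+jm^2$ | $1/m$ | $1-h$ | $hC_{r+1}/(1-h)$ | $\Delta-H\delta_{r,j}$ | $d$ |
| exit | $2d+1,\dots,2d+m^2$ | $m^{-3}$ | $1/m$ | $C_{r+1}$ | $\delta_{r,K}$ | $T$ |

A machine that accepts a routine task at position $j$ misses the remaining routine tasks of the round. It returns after the steps of the earlier large tasks, but in time for large task $j$. A machine that accepts a large task misses the remaining large tasks and returns before the next round.

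2) **LP value.** In each round, our plan picks $j$ uniformly. It offers the routine tasks of position $j$ until one is accepted or they run out. It then offers large task $j$. If this is accepted, it proceeds to the next round. Otherwise it offers the exit tasks until one is accepted or they run out, and stops.

When it uses position $j$ in round $r$, all its routine and exit penalties up to the end of that round total at most $3m^2\delta_{r,j}<H\delta_{r,j}$. So its budget stays positive. Constraint (1) holds because $k/K=1/m$ and $kh=m^{-3}$. Thus

$$
\frac{\mathrm{LP}}k\ge(1-e^{-m})\sum_{r=1}^R(1-h)^{r-1}(2+\lambda)hC_{r+1}\ \xrightarrow[m\to\infty]{}\ \frac{2+\lambda}{1+\lambda}=\frac1\lambda .
$$

3) **Reduction to own levels.** Consider one online machine. It accepts at most one routine or large task at a level of delay $T$, earning at most $2h$. At a loss of $2h$ we can replace these offers by simulations. By A.2, every task is then offered at its own level.

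4) **Value after a large rejection.** We claim that a machine that rejected a large task before round $r$ earns at most $\lambda C_r$ in expectation from round $r$ on. We use backward induction, starting with the trivial case $r=R+1$.

Its budget is at most $H\delta_{r-1,1}=\delta_{r,K}$, so any rejection in round $r$ removes it. We work backwards through the round.

- From the exit steps on, its value is at most $\max\{1/m,\lambda\}\,C_{r+1}=\lambda C_{r+1}$.
- A large offer is worth at most $hC_{r+1}+(1-h)\lambda C_{r+1}=\lambda(1+\lambda h)C_{r+1}\le\lambda C_r$. Here we used $1-\lambda=\lambda^2$.
- A routine offer is worth at most $(\lambda hC_r+\lambda C_r)/m\le\lambda C_r$.

This proves the claim.

Immediately after a large rejection within round $r$, the value is at most $\lambda C_r+1/m$. Indeed, a second large rejection still removes the machine, and some exit task of round $r$ arrives with probability at most $1/m$.

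5) **Online value.** We claim that the value from round $r$ on is at most $C_r+3h(R+1-r)/m$ in every state. Again use backward induction, and put $\zeta=3h(R-r)/m$. From the exit steps of round $r$ on, the value is at most $C_{r+1}+\zeta$.

Let $\alpha$ indicate that a routine task of round $r$ is accepted. Let $\chi$ indicate that the machine receives a large offer in this round and would survive rejecting the first one. By step 4, that offer is worth at most

$$
hC_{r+1}+(1-h)(C_{r+1}+\zeta)+h\chi(\lambda C_r+1/m).
$$

So the value from round $r$ on is at most

$$
C_{r+1}+\zeta+h/m+\lambda hC_r\,\mathbb E[\alpha+\chi].\tag{3}
$$

Suppose a routine task at position $j$ is accepted after a rejection in the same round. The machine has then spent at least $\delta_{r,j}$, which is at least $H\delta_{r,j'}$ for all $j'>j$. So it can have $\chi=1$ only if large task $j$ itself arrives.

Consequently, $\alpha=\chi=1$ requires that the first routine offer of the round is accepted, or that the large task at the accepted position arrives. Each event has probability at most $1/m$. Thus $\mathbb E[\alpha+\chi]\le1+2/m$. Since $C_{r+1}+\lambda hC_r=C_r$, expression (3) is at most $C_r+\zeta+3h/m$, as claimed.

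We conclude that $\mathrm{ON}/k\le1+2h+3hR/m$, which tends to 1 as $m\to\infty$. Together with step 2, this proves the lemma. ∎

### A.6 Proof of Lemma 4

We have $SB/\kappa=O(g^2\eta^{-2}\kappa^{-1/2}\log^{3/2}\kappa)$. So we may assume $SB<\kappa$, and hence $g,S,B\le\kappa$.

1) **The clock is accurate.** The time the clock takes from $(j-1)N$ to $jN$ is $(1-\eta/2)(D_j-D_{j-1})$ times an average of $N$ independent unit exponentials. By a Chernoff bound, this average differs from 1 by more than $\eta/2$ with probability at most $2e^{-\eta^2N/16}\le2\kappa^{-4}$.

Let $\tau_j$ be the hitting time of $jN$. With probability at least $1-2\kappa^{-3}$,

$$
(1-\eta)D_j<\tau_j<D_j\qquad\text{for all }j.\tag{4}
$$

By (F3), each request therefore has a live tag with probability at least $1-2\kappa^{-3}$.

2) **Machines with live tags have budget.** For a real machine, let $w$ be the sum of the times $\omega$ applied to it in Line 4. By (2), its remaining budget is at least $D-w$, where $D$ is the allowance in its tag.

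By the Markov property, we may generate its updates from one private path of the clock, started at the state in its initial tag. Starting above 0 only shortens the hitting times. If this path satisfies the upper bounds in (4), a live tag implies $w<D$. So the probability that any machine ever has a live tag and no budget is at most $2\kappa^{-2}$.

3) **Virtual counts.** For every request, served or not, draw its acceptance, delay and new clock state. These data, together with the requests, are independent across steps.

For a live tag $\sigma$, let $Y_t(\sigma)$ be the count of idle machines with tag $\sigma$ at step $t$, computed as if all earlier requests with live tags had been served. This count may be negative. It is the initial count plus independent terms in $\{-1,0,1\}$, one for each earlier step.

A request with load $w$ has a clock state distributed as $X(w)$, and its new state is distributed as $X(w+\omega)$. A tag that is not live never leads to a live one, because allowances do not increase and clock states do not decrease. Comparing with the definition of $n_t$ and using (F1), we get

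$$
\mathbb E\,Y_t([D,i])=B+\nu\sum_w n_t(D,w)\Pr\{X(w)=i\}\ \ge\ B.\tag{5}
$$

4) **Concentration.** Call a request with a live tag a *move* if its outcome changes the tag or retires the machine. Order the live tags by decreasing allowance, and then by increasing clock state. All moves go forward in this order or retire the machine.

Summing (5) over the tags before $\sigma$ shows that at most $\nu M\le\kappa$ moves into $\sigma$ are expected before step $t$. The first tag, $[\Delta,0]$, has no incoming moves, and every other tag starts with exactly $B$ machines. So (5) for $\sigma$ shows that at most $\kappa$ negative terms are expected in $Y_t(\sigma)$.

Hence $Y_t(\sigma)$ has variance at most $2\kappa$, and at most $S\kappa\le\kappa^2$ moves are expected before $t$ in total. Bernstein's inequality gives

$$
\Pr\{Y_t(\sigma)\le0\}\le\exp\Big(-\frac{B^2}{4\kappa+4B/3}\Big)\le\kappa^{-4}.
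$$

5) **Requests are served.** Consider a request at step $t$ with live tag $\sigma$, and the following events:

- $Y_t(\sigma)\le0$;
- some earlier move found the virtual count of its tag nonpositive;
- some machine already has a live tag and no budget.

They are determined before step $t$, so they are independent of the request. Their probabilities are at most $\kappa^{-4}$, $\kappa^2\cdot\kappa^{-4}$ and $2\kappa^{-2}$. The second bound uses the independence of each move from the counts before it.

If none of them occurs, induction over the steps shows that every earlier move was served and that the real number of available machines with each tag is at least the virtual count. An unserved request that is not a move can only increase this difference. So the request at $t$ is served.

The expected reward is therefore at least $(1-6\kappa^{-2})\,\nu\,\mathrm{val}(x)$. Substituting $\nu=(\kappa-SB)/M$ completes the proof. ∎

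### A.7 Proof of Lemma 5

1) **Flow.** Run $\pi$, but *skip* each offer independently with probability $\epsilon$. A skipped offer is only simulated, and the plan continues from the simulated outcome.

Among the penalties of unskipped rejections, let $D$ be $\Delta$ minus the sum of the $h$ largest (or of all, if there are fewer). Let $w$ be the sum of the rest. Retire the machine when the plan runs out of budget. These updates have the form (2) and use at most $(L+1)^h$ allowances.

Stop permanently once $w>(1-\epsilon/3)D$. Let $x_t(s,a)$ be the probability of taking action $a$ with account $s$ at step $t$. Then $n_t(s)$ is a probability, and (F1)–(F3) hold.

2) **Value.** Condition on the run of $\pi$ and fix one of its offers. Compute $D$ and $w$ at this offer as if we never stopped. Since $D$ never increases and $w$ never decreases, it suffices to check the stopping condition here.

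Let $z_1\ge z_2\ge\cdots$ be the earlier penalties of the plan. Their sum is below $\Delta$. By a Chernoff bound, except with probability

$$
\sum_{j>h}e^{-\epsilon j/8}\le(8/\epsilon)e^{-\epsilon h/8}\le\epsilon,
$$

at least $\epsilon j/2$ of $z_1,\dots,z_j$ were skipped, for every $j>h$.

In that event, let $G$ be the sum of the skipped penalties, and let $j(z)$ be the number of $z_i$ exceeding $z$. Then

$$
G\ge\frac\epsilon2\int_0^\infty(j(z)-h)^+\,dz=\frac\epsilon2\sum_{j>h}z_j\ge\frac\epsilon2\,w .
$$

Since $w+G<D$, it follows that $w\le(1-\epsilon/3)D$. So each offer is executed with probability at least $1-2\epsilon$. ∎

### A.8 Proof of Theorem 2

Suppose $L_k=k^{o(1)}$ and fix $\epsilon$. The flows of Lemma 5 have $k^{o(1)}$ allowances. The error term in Lemma 4 then tends to 0 uniformly over $\kappa\ge k$. Summing over pools and applying Lemma 1 gives $\liminf\rho(k,L_k)\ge1-2\epsilon$. Since $\epsilon$ is arbitrary, $\rho(k,L_k)\to1$.

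Otherwise, $L_k\ge k^\alpha$ for some $\alpha>0$ and infinitely many $k$. Lemma 2 with $m>1/\alpha$ gives $\liminf\rho(k,L_k)\le1-\gamma_m<1$. ∎

### A.9 Proof of Lemma 6

1) **Classifying offers.** For an offer of $\pi$ at level $l$, let $z$ be the penalty that the plan has already spent, and put $z'=z+\theta_l$. Split $(0,\Delta]$ into $1/\eta$ intervals of equal length. Choose one, $(A,A']$, such that the offers with $z'\in(A,A']$ carry at most an $\eta$ fraction of $\mathrm{val}(\pi)$.

An offer is *final* if $z'\ge\Delta$. Any other offer is:

- *early* if $z'\le A$;
- *skipped* if $A<z'\le A'$;
- *crossing* if $z\le A'<z'$;
- *late* if $A'<z$.

At most one crossing offer is rejected. Early rejections precede it and total at most $A$. Late rejections follow it and total less than $\Delta-A'$.

2) **Executing offers.** Run a unit mass of copies of $\pi$, so that masses below are probabilities for one copy. Each copy gets a *main* machine and, independently with probability $\lambda$, a *spare*. We also keep a reserve of mass $2/\kappa$. All machines start with account $(\Delta,0)$. Later a copy may receive a *shield*, a machine used only for its crossing offers.

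Skipped offers are only simulated. Early and late offers go to the main machine with $D'=\Delta$, and final offers go to it with $D'=0$. A crossing offer goes:

- to the shield, with $D'=0$, if the copy has one;
- otherwise to the spare, with $D'=1$, if the copy has one;
- otherwise to the main machine, with $D'=0$.

A crossing offer has $\theta_l\le\Delta-1$. So by (2), a spare that rejects it gets account $(1,0)$.

3) **Exchanging machines.** Call a copy *exposed* until it has a crossing rejection or receives a shield. Let $y_t$ be the exposed mass at the start of step $t$, and let $b_t$ be the part of it with a crossing rejection at $t$. Summing (1) over $v$ gives $b_t\le1/\kappa$.

Shields will be awarded by independent lotteries. Exposure depends only on these lotteries and the run of the plan, so it is independent of the initial award of a spare. Thus step $t$ produces mass $\lambda b_t$ of machines with account $(1,0)$, and mass $(1-\lambda)b_t$ of copies that need a new main machine.

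Suppose $0<\lambda b_t\le y_t-b_t$. We hand out the machines with account $(1,0)$ as shields, giving one to each still exposed copy with probability $\lambda b_t/(y_t-b_t)$.

A recipient that has a spare releases either its spare or its main machine, and keeps the other as its main machine. It releases one that is unretired and idle at step $t+1$. Such a machine exists. The spare qualifies unless it is busy, and in that case the main machine is idle and unretired.

The released mass is

$$
\lambda\cdot\lambda b_t=(1-\lambda)b_t,
$$

which is exactly the mass of main machines needed. Each copy in need receives a machine whose account is drawn from the distribution of the released accounts. This preserves the mass of every account.

If instead $\lambda b_t>y_t-b_t$, then $y_t\le2/\kappa$. We give each copy that was exposed at the start of the step one reserve machine. It serves as the main machine if the copy needs one, and as a shield otherwise. No copy is exposed afterwards, so the reserve is used at most once.

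4) **Checking the flow.** Let $x_t(s,a)$ be the mass that takes action $a$ with account $s$ at step $t$. Whenever a copy makes an offer, all its machines are idle. The exchanges preserve accounts, so $n_t(s)$ is the mass of idle unretired machines with account $s$. This gives (F1). Condition (F2) holds because every executed offer is an offer of $\pi$.

Spares and shields have load 0. A main machine has load at most $A$ until its copy's crossing rejection, and every released machine has load at most $A$. After the crossing rejection, only late rejections add to the load of the main machine, whether or not it was replaced. So its load never exceeds

$$
A+\Delta-A'=(1-\eta)\Delta .
$$

This gives (F3). The only allowances are 1 and $\Delta$, the total mass is $1+\lambda+2/\kappa$, and only the skipped offers are lost. ∎

### A.10 Proof of Theorem 3

The upper bound is Lemma 3. For the lower bound we may assume that $k$ is large. In each pool, of size $\kappa\ge k$, use the flow of Lemma 6 with $1/\eta=\lceil\kappa^{1/6}/\sqrt{\ln\kappa}\rceil$. By Lemma 4 and the identity $1/(1+\lambda)=\lambda$, the pool earns at least

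$$
\Big(\lambda-O\big(\kappa^{-1/6}\sqrt{\log\kappa}\big)\Big)\,\kappa\,\mathrm{val}(\pi).
$$

Summing over pools gives the bound against LP, and Lemma 1 transfers it to OPT. ∎
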